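# Taking the Temperature of a Cloud: Bias and Optimal Speed of Uncorrected Multiproposal MCMC on Strongly Log-Concave Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplest multiproposal Markov chain Monte Carlo methods draw $p$ independent Gaussian proposals, select one according to its density, and apply no correction. We study their invariant laws as the dimension $d$ grows, for strongly log-concave targets $\pi$ of bounded condition number, without assuming product structure. We call a law accurate if its squared Wasserstein distance to the target is $o(d)$. Consider any rule that sees only the densities and lengths of its proposals and favours higher density, with subexponential $p$, steps of natural size and a move probability bounded below. We prove that its invariant law is accurate if and only if the scalar $\log\pi$ concentrates at the right level. At another level of the same order, the chain samples a tempered target $\pi^\beta$.

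For the slingshot sampler with small steps and a growing, at most exponential, cloud we find $\beta$ explicitly. The least cloud for which the slingshot is accurate with a nonvanishing acceptance rate has size $(e/2)^{d/2+o(d)}$. Finally, for fixed $p$, proposal variance $O(1/d)$ and a Lipschitz condition on $\Delta\log\pi$, we determine the largest speed of any accurate selection rule. It is attained by a threshold rule tuned to the target, and by no reversible rule. For $p=1$ this rule is 22% faster than optimally tuned random walk Metropolis, with acceptance rate $0.270$ in place of $0.234$.

## 1 Introduction

A multiproposal MCMC method evaluates the target density at a cloud of $p$ points in parallel and moves to one of them. Exact versions pay for reversibility with a second cloud [LLW00] or a two-stage proposal [Tje04]. Glatt-Holtz, Holbrook, Krometis and Mondaini [GHKM26] examine another option: omit the correction, and justify the method by its limit as $p\to\infty$. Their main example, the slingshot, has the target itself as its limiting kernel. They ask how this limit degenerates with the dimension, how the bias of uncorrected methods can be bounded and diagnosed, and how the parameters should scale with $p$ [GHKM26, Section 7].

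Existing theory does not reach these questions, because the invariant law of an uncorrected chain is unknown. The spectral gap bounds of [PZ24], the mixing results of [CGMS26] and the scaling analyses of [RGG97, BDM12, GMZ23] concern exact chains. The scaling analyses also assume product targets, a restriction relaxed for Metropolis in [YRR20]. Out of equilibrium, Metropolis on a product target follows a Langevin equation with two scalar coefficients [JLM15], which is the closest precedent for the picture below. The sample size needed for one importance sampling step is known [CD18], but this does not identify the long-run law when the cloud is too small. Tempering has also appeared as the effect of a modified acceptance step with minibatches [LW17].

### Overview of Main Results

We work throughout with strongly log-concave targets of bounded condition number and with independent isotropic Gaussian proposals. Accuracy means squared Wasserstein error $o(d)$, which is weaker than accuracy in total variation.

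The first result, Theorem 3.1, is a nonasymptotic bound for every *monotone* rule with a move probability bounded below and $\log p\lesssim d$. Such a rule sees the densities and lengths of its proposals and favours higher density. The bound controls the distance from the invariant law to a tempered target by the fluctuations of $\log\pi$ alone. For subexponential clouds and steps of natural size, it gives a necessary and sufficient test for accuracy (Corollary 3.2). For instance, selection in proportion to $\pi$ is then accurate exactly when $\log\pi$ concentrates and the accepted proposal has mean weight tending to $1/2$. For fixed $p$, confining $\log\pi$ to the right window makes any such rule accurate, without detailed balance (Theorem 3.5).

Next, for small steps and a growing, at most exponential, cloud, the slingshot samples $\pi^\beta$ with a $\beta$ that does not depend on the target (Theorem 4.1). For polynomial clouds $\beta\sim4\sqrt{\log p/d}$, so the samples are far too dispersed. The value $\beta=1$ occurs at $p\approx(e/2)^{d/2}$, and larger exponential clouds overshoot. No constant step size lowers this exponent while keeping a positive acceptance rate (Theorem 4.2).

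Lastly, Theorem 5.2 determines what can be gained by giving up exactness. Take $p$ fixed, proposal variance $O(1/d)$, and one further smoothness condition. The optimal speed of an accurate selection rule is then
$$
S_p=\max_{s\ge0}\ \mathbb E\,(4sM_p-s^2)_+ ,\tag{1.1}
$$
where $M_p$ is the maximum of $p$ independent standard normals. Reversible rules stay strictly below it.

Section 2 fixes the framework, Sections 3–5 state the results with sketches of proof, and Section 6 lists open questions. Complete proofs are in Appendix A.

## 2 Preliminaries: selection rules and tempered targets

The target $\mu$ on $\mathbb R^d$ has density proportional to $\pi=e^{-\Phi}$, and we call $\Phi$ the energy. We always assume (H1), and assume (H2) only where stated.

**(H1)** $\Phi\in C^2$ and $\mathrm{Id}\preceq\nabla^2\Phi\preceq\kappa\,\mathrm{Id}$. We normalize so that $\Phi(0)=\min\Phi=0$.

**(H2)** $|\Delta\Phi(x)-\Delta\Phi(y)|\le\kappa\sqrt d\,|x-y|$ for all $x,y$.

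Condition (H2) holds for Gaussians and for products whose factors have third derivative bounded by $\kappa$. For $\beta>0$ let $\mu_\beta\propto\pi^\beta$ and $\mathcal E(\beta)=\mu_\beta(\Phi)$. The function $\mathcal E$ decreases continuously from $\infty$ to $0$.

Asymptotic statements refer to sequences of targets and algorithms with $d\to\infty$ and $\kappa$ fixed. We write
$$
\nu\approx\nu'\quad\text{if}\quad W_2^2(\nu,\nu')=o(d),
$$
and call $\nu$ *accurate* if $\nu\approx\mu$. In particular, all but a vanishing fraction of the coordinate marginals of an accurate law are asymptotically correct.

Let $\gamma=N(0,\mathrm{Id})$. At a state $x$, draw $\xi_1,\dots,\xi_p$ independently from $\gamma$, set $\xi_0=0$, and put
$$
y_j=x+\sigma\xi_j,\qquad \delta_j=\Phi(y_j)-\Phi(x).
$$

**Definition 2.1.** A *selection rule* moves to $y_J$, where $J=j$ with probability $\alpha_j(x,\xi_1,\dots,\xi_p)$, for $0\le j\le p$. Its *move probability* is $A(x)=\mathbb P_x(J\ne0)$. The rule is *monotone* if each $\alpha_j$ with $j\ge1$ is a function of $x$ and $(\Phi(y_l),|\xi_l|)_{l\le p}$ that is nonincreasing in $\Phi(y_j)$.

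Only measurability is required. Choosing the proposal of lowest energy is a monotone rule. Multiple-try Metropolis becomes a selection rule after averaging over its reference points, though it need not be monotone.

**Method 2.2 (Uncorrected Barker-type rules).** For $a>0$ and $b\ge0$, take
$$
\alpha_j\propto\pi(y_j)^a\,e^{b|\xi_j|^2/2},\qquad j=0,\dots,p.\tag{2.1}
$$
These rules are monotone. In the terminology of [GHKM26], the pairs $(a,b)=(1,0)$, $(1/2,0)$ and $(1,1)$ give the *bubble bath*, the *local method* and the *slingshot*. For $b=0$ we also allow the variant in which $j=0$ is omitted.

## 3 One scalar controls the bias

### 3.1 A general bound

**Theorem 3.1.** *Assume (H1). Consider a monotone rule with $A(x)\ge A_0>0$ for all $x$, and suppose $\Lambda:=1+\log(p/A_0)\le d$. Every invariant law $\nu$ with finite second moment satisfies, for all $\beta>0$,*
$$
W_2^2(\nu,\mu_\beta)\le\frac{C}{A_0^2}\left(1+\sqrt{\frac{\Lambda}{\beta\sigma^2d}}\right)\left(\nu\big(|\Phi-\mathcal E(\beta)|\big)+\frac{\sqrt d+\Lambda}{\beta}+\sigma^2d\right),\tag{3.1}
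$$
*where $C$ depends only on $\kappa$.*

Selection changes the proposal law by at most $\Lambda$ in relative entropy, so the noise in each step remains nearly Gaussian. The drift is unknown, and its size may vary abruptly with $x$. However, a reflection argument shows that it points towards every point of slightly lower energy. It therefore cannot separate the chain from a Langevin diffusion running at the same energy, while the drift of that diffusion pulls the two together. The proof is in Section A.2.

### 3.2 Diagnostics

We say that a sequence of rules is in the *standard regime* if
$$
\log p=o(d),\qquad\sigma^2d\asymp1+\log p,\qquad\inf_xA(x)\ge A_0
$$
for a fixed $A_0>0$. We call $\nu$ *flat* if $\nu(|\Phi-\nu(\Phi)|)=o(d)$. This says that the stationary trace of $\Phi/d$ is asymptotically constant.

**Corollary 3.2.** *Assume (H1). Consider monotone rules in the standard regime, with invariant laws satisfying $\nu(\Phi)\asymp d$. Define $\beta$ by $\mathcal E(\beta)=\nu(\Phi)$.*

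*(i) We have $\nu\approx\mu_\beta$ if and only if $\nu$ is flat. The law $\nu$ is accurate if and only if it is flat and $\beta\to1$.*

*(ii) If $\nu$ is flat and the rule is (2.1) with $b=0$ and $a$ fixed, then*
$$
\beta=2a(1-\bar\alpha)+o(1),\qquad\bar\alpha:=\mathbb E_\nu[\alpha_J\mid J\ne0].\tag{3.2}
$$

*(iii) If $\nu$ is flat and (H2) holds, then for two independent proposals from a stationary state,*
$$
\beta=\frac{4\,\mathbb E_\nu\delta_1}{\mathbb E_\nu(\delta_1-\delta_2)^2}+o(1).\tag{3.3}
$$

Both formulas use only density values. Formula (3.3) is a gradient-free form of the configurational temperature of [BAJE98], which is used as a necessary check on a simulation. By part (i), it is also sufficient here once the energy is flat.

**Remark 3.3.** The step size in the standard regime is of the largest order compatible with $\nu(\Phi)=O(d)$. For (2.1), the lower bound on $A$ holds whenever $a\kappa\sigma^2d\le\log p+O(1)$. Both facts are checked in Section A.3. By (3.2), an accurate bubble bath in this regime has $\bar\alpha\to1/2$, and an accurate local method has $\bar\alpha\to0$. The latter is impossible for bounded $p$, since $\bar\alpha\ge A_0/p$.

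### 3.3 Enforcing flatness

Flatness can be imposed directly, in the spirit of microcanonical simulation [Cre83].

**Method 3.4 (Guarded rule).** Choose a level $E$ and a monotone rule. At the state $x$:

1. If $\Phi(x)<E-\sqrt d$, move to $y_1$.
2. If $\Phi(x)>E+\sqrt d$, move to $y_1$ if $\delta_1\le0$, and otherwise stay.
3. In the *window* $|\Phi(x)-E|\le\sqrt d$, apply the given rule.

**Theorem 3.5.** *Assume (H1), fix $p$ and $\beta$, and let $\sigma^2d\asymp1$ and $E=\mathcal E(\beta)$. Suppose that the given rule has move probability at least a fixed $A_0>0$ in the window. For large $d$ the guarded chain has an invariant law, and every invariant law satisfies $W_2^2(\nu,\mu_\beta)=O(\sqrt d)$.*

The proof is in Section A.4. A wrong level produces a wrong temperature, which (3.3) detects under (H2).

## 4 The slingshot in high dimension

### 4.1 Its invariant law

Let $\psi(v)=\frac12(v-1-\log v)$. For $p\ge2$, define
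$$
\beta(d,p)=2\Big(1-\frac1v\Big),\qquad\text{where }v>1\text{ solves }\psi(v)=\frac{\log p}{d}.\tag{4.1}
$$

**Theorem 4.1.** *Assume (H1) and put $\beta=\beta(d,p)$. Suppose $p\to\infty$, $\log p=O(d)$ and $\sigma^2=o(\beta)$. Then $\inf_xA(x)\to1$, and for large $d$ the slingshot has a unique invariant law $\nu$. It satisfies*
$$
W_2^2(\nu,\mu_\beta)=o(d/\beta).
$$

The total variance of $\mu_\beta$ is of order $d/\beta$, so the relative error vanishes. No flatness is assumed. Formula (4.1) has the following regimes.

| Cloud size | Inverse temperature |
|---|---|
| $\log p=o(d)$ | $\beta\sim4\sqrt{\log p/d}\to0$ |
| $\log p\sim\frac d2\log(e/2)$ | $\beta\to1$ |
| $\log p\sim\lambda d$ with $\lambda>\frac12\log(e/2)$ | $\lim\beta\in(1,2)$ |

This does not contradict the limit in [GHKM26], where $p\to\infty$ with $d$ and $\sigma$ fixed.

The mechanism is the freezing found in the random energy model [Der81]. The slingshot weights ask for a change of law that costs more than $\log p$ in relative entropy. The finite cloud responds like an infinite cloud whose weights are raised to the power $1-1/v$. Its step then has covariance close to $v\sigma^2\mathrm{Id}$ and mean close to $-(v-1)\sigma^2\nabla\Phi$. This is a Langevin step at inverse temperature (4.1). The proof is in Section A.5.

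### 4.2 The least accurate cloud

**Theorem 4.2.** *Assume (H1). Run the slingshot either with arbitrary constant step sizes $\sigma_d$, or with state-dependent step sizes $\sigma_d(x)\ge\sigma_0>0$. If it has accurate invariant laws with $\liminf\nu(A)>0$, then*
$$
\liminf_{d\to\infty}\frac{\log p}{d}\ge\frac12\log\frac e2 .
$$
*The bound is attained by $p=\lceil(e/2)^{d/2}\rceil$ and any $\sigma_d\to0$.*

The second class of step sizes includes the state-dependent tuning of [GHKM26, Section 6]. The proof, in Section A.6, combines stationarity with the identity $\mu(x\cdot\nabla\Phi)=d$. There are two possibilities. Either the selected noise reaches squared length $2d$, which costs $(e/2)^{d/2}$ proposals, or the selected weight is negligible, which costs at least $2^{d/2}$.

## 5 The optimal speed of a selection rule

Let $\mathcal I=\mu(|\nabla\Phi|^2)$. We measure the *speed* of a stationary chain by its normalized mean squared jump,
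$$
\mathcal S=\frac{\mathcal I}{d}\,\mathbb E_\nu|y_J-x|^2 .
$$
Fix a maximizer $s_p>0$ in (1.1).

**Method 5.1 (Guarded threshold rule).** Take $\sigma=s_p/\sqrt{\mathcal I}$. Move to the proposal of lowest energy if its increment $\delta_j$ is at most $s_p^2/4$, and otherwise stay. Guard this rule as in Method 3.4, at the level $E=\mu(\Phi)$.

For $p=1$, the rule inside the window is the optimization heuristic known as threshold accepting [DS90]. Method 5.1 uses only density evaluations and the two tuning constants $\mathcal I$ and $\mu(\Phi)$.

**Theorem 5.2.** *Assume (H1) and (H2), and fix $p\ge1$.*

*(i) Any selection rules with $\sigma^2d=O(1)$ and accurate invariant laws satisfy $\limsup\mathcal S\le S_p$. If the chains are reversible, then $\limsup\mathcal S<S_p$.*

*(ii) For large $d$, Method 5.1 has an invariant law. Any such laws satisfy*
$$
W_2^2(\nu,\mu)=O(\sqrt d),\qquad\nu(A)\to\mathbb P(M_p>s_p/4),\qquad\mathcal S\to S_p .
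$$
*Moreover, the stationary sequence $\hat X_n$ of accepted states can be coupled with a stationary solution of $d\tilde X=-\frac12\nabla\Phi(\tilde X)\,dt+dB$ so that*
$$
\sup_{n\ge0}\mathbb E|\hat X_n-\tilde X_{n\sigma^2}|^2=o(d).
$$

Thus each iteration advances the full $d$-dimensional diffusion by a time asymptotic to $S_p/\mathcal I$, on average. Part (i) does not require monotonicity, and so it covers multiple-try Metropolis.

If $\sigma^2\mathcal I\to s^2$, the increments $\delta_j$ behave like $s^2/2-sZ_j$ for independent standard normals $Z_j$. Stationarity forces $\mathbb E\delta_J=0$, and maximizing the speed under this one constraint gives (1.1). Reversibility demands much more, namely that $\delta_J$ have a symmetric law. Theorem 3.5 shows that accuracy does not need this symmetry. The proof is in Section A.7.

**Remark 5.3.** Evaluating (1.1) at $p=1$ gives the following comparison. By Peskun's theorem [Pes73], Metropolis is the fastest $\mu$-reversible rule with one proposal.

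| Rule | $\sigma\sqrt{\mathcal I}$ | Acceptance rate | Speed |
|---|---|---|---|
| Metropolis [RGG97] | 2.38 | 0.234 | 1.326 |
| Method 5.1 | 2.45 | 0.270 | 1.620 |

The number $0.27$ is also familiar as the optimal truncation ratio of evolution strategies [Bey01]. For large $p$, the bounds $4(\mathbb EM_p)^2\le S_p\le4\,\mathbb EM_p^2$ give $S_p\sim8\log p$. So giving up reversibility is a strict gain at every $p$, but the benefit of a larger cloud stays logarithmic, in line with the limitation proved for reversible chains in [PZ24].

## 6 Summary and Outlook

For monotone rules in the standard regime, the energy trace decides whether the invariant law is a tempered target, and one further number decides whether it is accurate. The same comparison with Langevin dynamics identifies the law of the small-step slingshot and the fastest accurate rule. Several questions remain open.

1. *Flatness without a guard.* We have not proved that the unguarded bubble bath and local method are flat. For them, flatness is a condition to be checked on the run.
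2. *Adaptive tuning.* Formula (3.3) suggests a scalar search for the level in Method 5.1. We have not analysed such an adaptive scheme.
3. *Stronger metrics.* Accuracy in our sense controls neither total variation nor a prescribed single coordinate.
4. *Multimodal targets.* The proof of Theorem 3.1 uses convexity in an essential way, and says nothing about the weights of separated modes.

## Appendix A: Rigorous Proofs

Constants $c,C>0$ depend only on $\kappa$ and on the quantities held fixed in the statement being proved. We write $g=\nabla\Phi(x)$.

### A.1 Standard facts and three lemmas

By (H1), we have $\frac12|x|^2\le\Phi\le x\cdot g$, $\ |x|^2\le x\cdot g$, $\ |g|\le\kappa|x|$ and $2\Phi\le|g|^2\le2\kappa\Phi$. Integration by parts gives
$$
\mu_\beta(x\cdot\nabla\Phi)=\frac d\beta,\qquad\beta\mu_\beta(|\nabla\Phi|^2)=\mu_\beta(\Delta\Phi)\in[d,\kappa d],\qquad\frac d{2\kappa\beta}\le\mathcal E(\beta)\le\frac d\beta .\tag{A.1}
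$$
A $\beta$-strongly log-concave law $\rho_*$ satisfies the Poincaré, Talagrand and logarithmic Sobolev inequalities [BGL14]:
$$
\mathrm{Var}_{\rho_*}f\le\frac{\rho_*(|\nabla f|^2)}\beta,\qquad\frac\beta2W_2^2(\rho,\rho_*)\le\mathrm{KL}(\rho\|\rho_*)\le\frac1{2\beta}\,\rho\Big(\Big|\nabla\log\frac{d\rho}{d\rho_*}\Big|^2\Big).\tag{A.2}
$$

We use two consequences. First, if $\rho'\le K\rho$, then
$$
W_2(\rho',\rho_*)\le\sqrt K\,W_2(\rho,\rho_*)+\sqrt{2\beta^{-1}\log K}.\tag{A.3}
$$
To see this, reweight an optimal coupling of $\rho$ and $\rho_*$ by $d\rho'/d\rho$. The new second marginal is at most $K\rho_*$, and (A.2) applies to it.

Second, suppose $\nu\approx\mu_\beta$ with $\beta\asymp1$, and let $f$ be locally Lipschitz with $|\nabla f(x)|\le C(|x|+\sqrt d)$. An optimal coupling and the Poincaré inequality give
$$
\nu\big(|f-\mu_\beta(f)|\big)=o(d).\tag{A.4}
$$
This applies to $|x|^2$, $\Phi$, $x\cdot\nabla\Phi$ and $|\nabla\Phi|^2$, and under (H2) to $\Delta\Phi$.

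Write $\Phi(x+\sigma\xi)-\Phi(x)=\sigma g\cdot\xi+r(\xi)$. Then
$$
\tfrac12\sigma^2|\xi|^2\le r\le\tfrac12\kappa\sigma^2|\xi|^2,\qquad|\nabla r|\le\kappa\sigma^2|\xi|,\qquad\mathrm{Var}_\gamma r\le\kappa^2\sigma^4d .\tag{A.5}
$$
Since $\gamma(r)=\frac12\int_0^{\sigma^2}\mathbb E\Delta\Phi(x+B_t)\,dt$, condition (H2) implies
$$
\big|\gamma(r)-\tfrac12\sigma^2\Delta\Phi(x)\big|\le\kappa\sigma^3d .\tag{A.6}
$$

*The jump chain.* Let $\hat P$ be the transition kernel conditioned on $J\ne0$, with expectation $\hat{\mathbb E}_x$. Under it, write $\xi=\xi_J$, $Y=y_J$ and $\alpha=\alpha_J$. The law of $\xi$ has density $G_x/A(x)$ with respect to $\gamma$, where
$$
G_x(\xi)=\sum_{j\ge1}\mathbb E_x[\alpha_j\mid\xi_j=\xi]\le p.
$$
For a monotone rule, $G_x(\xi)$ is a function of $|\xi|$ and $\Phi(x+\sigma\xi)$ that is nonincreasing in the latter. If $\nu$ is invariant, then $\hat\nu=A\nu/\nu(A)$ is invariant for $\hat P$. When $A\ge A_0$, this correspondence is a bijection and $A_0\nu\le\hat\nu\le\nu/A_0$.

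**Lemma A.1.** *Let $\hat P$ have a bounded transition density. Suppose $\hat PF\le F-f+K$, where $F,f\ge0$ are finite and $f(x)\to\infty$ as $|x|\to\infty$. Then $\hat P$ has an invariant law, and every invariant law satisfies $\rho(f)\le K$.*

*Proof.* The Cesàro averages of $\hat P^n(x,\cdot)$ are tight and have uniformly bounded densities. A subsequence therefore converges weakly in $L^1$, and the limit is invariant. If $\rho$ is invariant, Jensen's inequality gives $\rho\big(F\wedge N-(F-f+K)\wedge N\big)\le0$. The integrand is at least $-K$, so Fatou's lemma applies as $N\to\infty$. ∎

The next lemma is a version of the synchronous coupling used for Langevin algorithms, as in [DM19]. Given $h,\beta>0$, put
$$
m(x)=\hat{\mathbb E}_x(Y-x),\qquad w(x)=W_2^2\big(\mathrm{Law}_x(Y-x),N(0,h\,\mathrm{Id})\big),\qquad e(x)=\frac{2m(x)}{h\beta}+g .
$$

**Lemma A.2.** *Let $\hat\nu$ be invariant for $\hat P$ with finite second moment. Let $(X,\tilde X_0)$ be any coupling of $\hat\nu$ and $\mu_\beta$, and put $U=X-\tilde X_0$. A step $X\to Y$ can be coupled with $d\tilde X=-\frac\beta2\nabla\Phi(\tilde X)\,dt+dB$ so that*
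$$
\mathbb E|Y-\tilde X_h|^2\le\Big(1+\frac{h\beta}4\Big)\mathbb E|U|^2+\mathbb E\big\langle U,2m(X)+h\beta\nabla\Phi(\tilde X_0)\big\rangle+2\hat\nu(w)+2\kappa^2h^2\beta d .\tag{A.7}
$$
*Consequently*
$$
W_2^2(\hat\nu,\mu_\beta)\le\mathcal B:=2\hat\nu(|e|^2)+\frac{4\hat\nu(w)}{h\beta}+4\kappa^2hd .\tag{A.8}
$$
*If $h\beta\le2$, the two stationary processes can be coupled with $\sup_n\mathbb E|\hat X_n-\tilde X_{nh}|^2\le\mathcal B$.*

*Proof.* Given $(X,\tilde X_0)$, couple $Y-X$ optimally with $B_h$, and fill in $B$ with an independent Brownian bridge. Then $B$ is independent of $(X,\tilde X_0)$, and
$$
Y-\tilde X_h=U+(Y-X-B_h)+\frac\beta2\int_0^h\nabla\Phi(\tilde X_t)\,dt .
$$
By (A.1), the sum of the last two terms has mean square at most $2\hat\nu(w)+\kappa h^2\beta d/2$. The diffusion is stationary and reversible, so $\mathbb E|\tilde X_t-\tilde X_0|^2\le td$. Replacing $\tilde X_t$ by $\tilde X_0$ in the cross term therefore costs at most
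$$
h\beta\kappa\sqrt{hd}\,\|U\|_2\le\frac{h\beta}4\mathbb E|U|^2+\kappa^2h^2\beta d .
$$
This proves (A.7).

By (H1), the inner product in (A.7) is at most $h\beta(\langle U,e\rangle-|U|^2)\le h\beta(|e|^2-\frac34|U|^2)$. Hence
$$
\mathbb E|Y-\tilde X_h|^2\le\Big(1-\frac{h\beta}2\Big)\mathbb E|U|^2+\frac{h\beta}2\mathcal B .
$$
The pair $(Y,\tilde X_h)$ is again a coupling of $\hat\nu$ and $\mu_\beta$. Starting from an optimal coupling gives (A.8), and iteration gives the last claim. ∎

**Lemma A.3.** *For the rules (2.1), with $\Theta=\xi\cdot Y/\sigma$,*
$$
\hat{\mathbb E}_x\Theta-d=\hat{\mathbb E}_x\big[(1-\alpha)\big(b\,\Theta-a\,Y\cdot\nabla\Phi(Y)\big)\big],\tag{A.9}
$$
$$
\hat{\mathbb E}_x|\xi|^2-d=\hat{\mathbb E}_x\big[(1-\alpha)\big(b|\xi|^2-a\sigma\,\xi\cdot\nabla\Phi(Y)\big)\big],\tag{A.10}
$$
$$
(d-1)\,\hat{\mathbb E}_x\xi=-a\sigma\,\hat{\mathbb E}_x\big[(1-\alpha)(|\xi|^2\mathrm{Id}-\xi\xi^\top)\nabla\Phi(Y)\big].\tag{A.11}
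$$

*Proof.* Let $H(\xi)=\frac b2|\xi|^2-a(\Phi(x+\sigma\xi)-\Phi(x))$. Then $\nabla_{\xi_j}\alpha_j=\alpha_j(1-\alpha_j)\nabla H(\xi_j)$. Integrate by parts in $\xi_j$ and sum over $j\ge1$. For any polynomial vector field $F$, this gives
$$
\hat{\mathbb E}_x[\xi\cdot F-\operatorname{div}F]=\hat{\mathbb E}_x[(1-\alpha)\nabla H\cdot F].
$$
Take in turn $F=\xi+x/\sigma$, $F=\xi$, and $F=|\xi|^2n-(\xi\cdot n)\xi$ for a constant vector $n$. ∎

We will also use the identity
$$
\Theta=\tfrac12|\xi|^2+\frac{|Y|^2-|x|^2}{2\sigma^2}.\tag{A.12}
$$

### A.2 Proof of Theorem 3.1

In this subsection $C$ depends only on $\kappa$. Take $h=\sigma^2$ and write $\mathcal E=\mathcal E(\beta)$. The density of $\xi$ is at most $e^\Lambda$, so (A.2) gives
$$
w\le2h\Lambda,\qquad|m|\le\sigma\sqrt{2\Lambda}.\tag{A.13}
$$
Let $m_0(x)=\sigma\hat{\mathbb E}_x[\xi;|\xi|\le4\sqrt d]$. Since $\gamma(|\xi|>4\sqrt d)\le e^{-9d/2}$ and $\Lambda\le d$,
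$$
|m-m_0|\le\sigma e^d\sqrt d\,e^{-9d/4}\le\sigma/\sqrt d,\qquad|m_0|\le3\sigma\sqrt\Lambda .
$$

*Step 1: reflection.* Put $\epsilon=8\kappa^2\sigma^2d$. Suppose $\Phi(z)\le\Phi(x)-\epsilon$, and let $n=x-z$. For $|y-x|\le4\sigma\sqrt d$, condition (H1) gives
$$
\langle n,\nabla\Phi(y)\rangle\ge\epsilon+\tfrac12|n|^2-4\kappa\sigma\sqrt d\,|n|\ge0 .
$$
So $\Phi$ is nondecreasing in the direction $n$ throughout this ball. Suppose $|\xi|\le4\sqrt d$ and $\xi\cdot n>0$. The reflection $\xi'$ of $\xi$ in $n^\perp$ has the same length and no greater energy, and hence $G_x(\xi')\ge G_x(\xi)$. Pairing $\xi$ with $\xi'$ yields
$$
\langle x-z,m_0(x)\rangle\le0 .\tag{A.14}
$$
This also holds trivially for $z=x$.

*Step 2: choice of $z$.* Given $x$ and $\tilde x$, let
$$
D=|\Phi(x)-\mathcal E|+|\Phi(\tilde x)-\mathcal E|+\epsilon ,
$$
so that $|x-\tilde x|\le2\sqrt{2(\mathcal E+D)}$.

If $D\ge\mathcal E/2$, take $z=x$. Then $|z-\tilde x|\le7D/\sqrt{\mathcal E}$.

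Otherwise $\Phi(\tilde x)\ge\mathcal E/2>D$, and we take $z=(1-D/\Phi(\tilde x))\,\tilde x$. By convexity, $\Phi(z)\le\Phi(\tilde x)-D\le\Phi(x)-\epsilon$. Also $|z-\tilde x|=D|\tilde x|/\Phi(\tilde x)\le2D/\sqrt{\mathcal E}$.

In both cases (A.14) applies. Using $\mathcal E\le d/\beta$, we obtain
$$
\langle x-\tilde x,m(x)\rangle\le|m_0|\,|z-\tilde x|+\frac{\sigma|x-\tilde x|}{\sqrt d}\le C\sigma\sqrt{\frac\Lambda{\mathcal E}}\Big(D+\frac{\sqrt d}\beta\Big).
$$

*Step 3: comparison.* Strong convexity gives $\langle x-\tilde x,\nabla\Phi(\tilde x)\rangle\le D-\frac12|x-\tilde x|^2$. Insert these two bounds into (A.7) for an optimal coupling. The left side is at least $\mathbb E|U|^2=W_2^2(\hat\nu,\mu_\beta)$. After dividing by $h\beta$,
$$
\tfrac14W_2^2(\hat\nu,\mu_\beta)\le\mathbb ED+\frac C{\sigma\beta}\sqrt{\frac\Lambda{\mathcal E}}\Big(\mathbb ED+\frac{\sqrt d}\beta\Big)+\frac{4\Lambda}\beta+2\kappa^2\sigma^2d .
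$$
By (A.1) and the Poincaré inequality, $\mathcal E\ge d/(2\kappa\beta)$ and
$$
\mathbb ED\le A_0^{-1}\nu(|\Phi-\mathcal E|)+\sqrt{\kappa d}/\beta+\epsilon .
$$
Passing from $\hat\nu$ to $\nu$ by (A.3) proves (3.1). ∎

### A.3 Proof of Corollary 3.2 and Remark 3.3

By (A.1), $\beta\asymp1$.

(i) Flatness implies $\nu\approx\mu_\beta$ by (3.1), and the converse is (A.4). If $\beta\to1$, then (A.2) gives $W_2^2(\mu_\beta,\mu)\le(\beta-1)^2\kappa d/\beta=o(d)$. Conversely, an accurate $\nu$ is flat by (A.4), so it is close to both $\mu$ and $\mu_\beta$. Then $\nu(x\cdot\nabla\Phi)$ equals both $d+o(d)$ and $d/\beta+o(d)$, which forces $\beta\to1$.

(ii) Integrate (A.9) against $\hat\nu$. By (A.12), stationarity and (A.13),
$$
\mathbb E\Theta=\tfrac12\mathbb E|\xi|^2=d/2+o(d).
$$
The law of $Y$ is $\hat\nu\approx\mu_\beta$, so $Y\cdot\nabla\Phi(Y)=d/\beta+o(d)$ in $L^1$. Therefore $a(1-\bar\alpha)/\beta=1/2+o(1)$.

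(iii) In the standard regime $\sigma\to0$. By (A.4)–(A.6),
$$
\mathbb E_\nu\delta_1=\tfrac12\sigma^2\big(\mu_\beta(\Delta\Phi)+o(d)\big),\qquad\mathbb E_\nu(\delta_1-\delta_2)^2=2\sigma^2\big(\mu_\beta(|\nabla\Phi|^2)+o(d)\big).
$$
Now apply (A.1).

For the first claim in Remark 3.3, stationarity and (A.13) give
$$
\sigma^2(\sqrt d-\sqrt{2\Lambda})^2\le\mathbb E|Y-X|^2=-2\,\mathbb E\langle X,m(X)\rangle\le C\sigma\sqrt{\Lambda d}.
$$
Hence $\sigma^2d=O(\Lambda)$. For the second, each proposal satisfies $g\cdot\xi_j\le0$ and $|\xi_j|^2\le2d$ with probability at least $1/4$. By (A.5), its weight is then at least $e^{-a\kappa\sigma^2d}\ge c/p$ times that of $x$. It follows that $A\ge c/(4+4c)$. ∎

### A.4 Proof of Theorem 3.5

The guarded rule is monotone. Put $D=\Phi-E$. If $D(x)\ge-\sqrt d$ and $d$ is large, then $|g|^2\ge2\Phi\ge cd$, so $\sigma|g|\ge c$. By (A.5), $\delta_1\le-1$ on the event $\{\xi_1\cdot g\le-C|g|,\ |\xi_1|^2\le2d\}$ for a suitable $C$. Hence
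$$
\mathbb P_x(\delta_1\le-1)\ge c\qquad\text{whenever }D(x)\ge-\sqrt d.\tag{A.15}
$$
So $A$ is bounded below everywhere. By (A.15) and (A.5),
$$
\mathbb E_x\delta_J\le-c\ \text{ above the window},\qquad\mathbb E_x\delta_J\ge c\ \text{ below it},\qquad\mathbb E_x\delta_J^2\le C\Big(1+\frac{\Phi(x)}d\Big).\tag{A.16}
$$

Let $f=(|D|-\sqrt d)_+$. As a function of $D$, the square $f^2$ has a $2$-Lipschitz derivative. For large $d$, therefore,
$$
\mathbb E_xf^2(y_J)-f^2(x)\le-2cf+C(1+f/d)\le-cf+C .
$$
Dividing by $A(x)$ gives an inequality of the same form for $\hat P$. By Lemma A.1 an invariant law exists, and every invariant law has $\nu(|D|)\le\sqrt d+C$. Theorem 3.1 completes the proof. ∎

### A.5 Proof of Theorem 4.1

Put $L=\log p$, $u=v-1$ and $h=v\sigma^2$, so that $h\beta=2\sigma^2u$. Since $u$ is bounded, we have $L\asymp u^2d$ and $\beta\asymp u$. Also $\sigma\to0$. At a state $x$, let $\eta=\sigma|g|/\sqrt d$. The log-weight relative to $x$ is
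$$
H(\xi)=\tfrac12|\xi|^2-\sigma g\cdot\xi-r(\xi).
$$
All estimates in Steps 1–3 are uniform in $x$.

*Step 1: the chain moves.* For large $d$, each proposal satisfies $g\cdot\xi_j\le0$ and $|\xi_j|^2\ge d/2$ with probability at least $1/3$, and then $H(\xi_j)\ge d/8$. So
$$
1-A(x)\le e^{-d/8}+(2/3)^p\to0 .
$$
The density of $\xi$ is thus at most $2p\le e^{Cd}$. For a suitable $C_1$, it follows that
$$
\hat{\mathbb E}_x\big[|\xi|^4;|\xi|>C_1\sqrt d\big]\le1 .\tag{A.17}
$$

*Step 2: the selected noise.* Let $L'=L-L^{2/3}$, and define $u_x\in(0,u)$ by
$$
d\,\psi(1+u_x)+\tfrac12u_x^2\eta^2d=L' .
$$
The function $\psi(1+t)$ is convex and is comparable to $t^2$ on $[0,u]$. Hence
$$
u_x\asymp\frac u{1+\eta},\qquad0\le1-\frac{u_x}u\le C\eta^2+o(1).\tag{A.18}
$$
Let $\gamma_x=N(-u_x\sigma g,(1+u_x)\mathrm{Id})$. We claim that
$$
W_2^2\big(\mathrm{Law}_x(\xi),\gamma_x\big)=o(L).\tag{A.19}
$$

Put $\theta=u_x/(1+u_x)$. Then
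$$
\ell:=\log\frac{d\gamma_x}{d\gamma}=\theta\big(\tfrac12|\xi|^2-\sigma g\cdot\xi\big)+\text{const},\qquad\gamma_x(\ell)=L'.
$$
Under both $\gamma$ and $\gamma_x$, the mean of $|\nabla\ell|^2$ is at most $Cu_x^2(1+\eta^2)d\le CL$. So (A.2) gives $\mathrm{Var}_{\gamma_x}\ell\le CL$ and $\|\ell\|_{L^2(\gamma)}\le CL$.

The set $\{|\ell-L'|\le L^{3/5}\}$ therefore has $\gamma_x$-measure at least $1/2$. Its $\gamma$-measure is at least $\frac12e^{-L'-L^{3/5}}\gg1/p$, so some proposal lies in it with probability $1-o(1)$. On the complementary event, bound $\max_j\ell(\xi_j)$ below by $\ell(\xi_1)$ and use Cauchy–Schwarz. This gives
$$
\mathbb E\max_{j\ge1}\ell(\xi_j)\ge L-o(L).\tag{A.20}
$$

Next, the Gaussian inequality $\|r-\gamma(r)\|_q\le C\sqrt q\,\|\nabla r\|_q$ holds for $q\ge2$ [Pis86]. With $q=L$ and (A.5), it gives
$$
\theta\,\mathbb E\max_{j\ge1}|r(\xi_j)-\gamma(r)|\le Cu\sigma^2\sqrt{Ld}=o(L).\tag{A.21}
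$$

Now omit the current state. That is, select $J'\ge1$ with probabilities $\alpha_j'\propto e^{H(\xi_j)}$, and let $\rho$ be the law of $\xi_{J'}$. Let $\mathsf S=-\sum_j\alpha_j'\log\alpha_j'$. Comparison with a uniformly chosen index gives $\mathrm{KL}(\rho\|\gamma)\le L-\mathbb E\mathsf S$, by data processing. Moreover,
$$
\mathsf S=\log\sum_je^{H(\xi_j)}-\sum_j\alpha'_jH(\xi_j)\ge\theta\Big(\max_jH(\xi_j)-\sum_j\alpha'_jH(\xi_j)\Big).
$$
Since $\theta H=\ell-\theta r+\text{const}$, estimates (A.20) and (A.21) yield
$$
\mathrm{KL}(\rho\|\gamma_x)=\mathrm{KL}(\rho\|\gamma)-\rho(\ell)\le L-\mathbb E\max_j\ell(\xi_j)+o(L)=o(L).
$$
Finally $\alpha_j\le\alpha_j'$, so $\mathrm{Law}_x(\xi)\le2\rho$ by Step 1. The claim (A.19) follows from (A.2) and (A.3).

*Step 3: the drift.* Let $\zeta=\min(\eta,1)+\epsilon_d$, where $\epsilon_d\to0$ slowly enough to absorb the $o(1)$ terms. By (A.18) and (A.19),
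$$
w(x)\le Ch\zeta^2L,\qquad\|\hat{\mathbb E}_x\xi\xi^\top\|_{\rm op}\le C\zeta^2L .\tag{A.22}
$$
We claim that
$$
|e(x)|\le C\big(\zeta|g|+\sigma\sqrt d\big).\tag{A.23}
$$
For $\eta\ge1$ this follows from $|m|\le C\sigma\sqrt L\le C\sigma^2u|g|$.

For $\eta\le1$, estimates (A.18) and (A.19) give $\hat{\mathbb E}_x|\xi|^2-d=ud(1+O(\zeta))$. Put $T=\hat{\mathbb E}_x[(1-\alpha)|\xi|^2]$. By (A.22), the gradient term in (A.10) is at most $C\eta\sqrt{dL}+\kappa\sigma^2T$ in absolute value. Hence $T=ud(1+O(\zeta))$.

By (A.22) and (A.17), the expectation on the right of (A.11) differs from $Tg$ by at most
$$
C\zeta^2L|g|+\kappa\sigma\,\hat{\mathbb E}_x[(1-\alpha)|\xi|^3]\le Cud\big(\zeta|g|+\sigma\sqrt d\big).
$$
So $m(x)=-\sigma^2u\big(g+O(\zeta|g|+\sigma\sqrt d)\big)$, which is (A.23).

*Step 4: moments.* Let $R=\sqrt{d/\beta}$, so that $\sigma\sqrt d=o(R)$. Fix a small $\eta_0>0$.

If $\eta\le\eta_0$ and $|x|\ge R$, then (A.23) gives $\langle x,m\rangle\le-h\beta|x|^2/4$ for large $d$.

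If $\eta\ge\eta_0$, then $m=-\sigma^2u_xg+o(\sigma\sqrt L)$ by (A.19), and $\sigma u_x|g|\ge c\sqrt L$ by (A.18). Thus $\langle x,m\rangle\le-c\sigma\sqrt L\,|x|$. Here $\sigma\sqrt L/(h\beta R)\asymp\sqrt\beta/\sigma\to\infty$.

For each fixed $K\ge1$ and large $d$, we conclude that
$$
\langle x,m(x)\rangle\le-\tfrac14Kh\beta R|x|\qquad\text{when }|x|\ge KR .
$$
When $|x|\le KR$, (A.23) gives $|m|\le CKh\beta R$. Expanding $|Y|^4$ and using (A.17),
$$
\hat{\mathbb E}_x|Y|^4-|x|^4\le4|x|^2\langle x,m\rangle+Chd\,|x|^2+Ch^2d^2 .
$$
Note that $hd=h\beta R^2$ and $h\beta\le1$. For $K$ large enough, the right side is therefore at most $h\beta R\,(CR^3-|x|^3)$ for all $x$. Lemma A.1 provides an invariant law with $\hat\nu(|x|^3)\le CR^3$. It is unique because $\hat P$ has an everywhere positive density.

*Step 5: conclusion.* Since $\eta\le\kappa\sigma\beta^{-1/2}|x|/R$ and $\sigma^2=o(\beta)$, we have $\zeta^2\le o(1)(1+|x|/R)$. By (A.8), (A.22) and (A.23),
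$$
W_2^2(\hat\nu,\mu_\beta)\le C\hat\nu\big(\zeta^2(|x|^2+R^2)\big)+Chd=o(R^2).
$$
The same holds for $\nu$, by (A.3). ∎

### A.6 Proof of Theorem 4.2

Since $\psi(2)=\frac12\log(e/2)$, the stated choice of $p$ gives $\beta(d,p)\to1$. Attainment then follows from Theorem 4.1.

For the lower bound, suppose that $\log p\le\lambda d$ along a subsequence, with $\lambda<\psi(2)$. By (A.3), $\hat\nu\approx\mu$. Let $(X,Y)$ be a stationary step of the jump chain. The law of $(X,\xi)$ has density at most $Cp$ with respect to $\nu\otimes\gamma$. Choose $t\in(1,2)$ with $\psi(t)>\lambda$. The Chernoff bound $\gamma(|\xi|^2>td)\le e^{-d\psi(t)}$ and Hölder's inequality give
$$
\mathbb E\big[(1+|X|^2)|\xi|^4;\ |\xi|^2>td\big]\to0 .\tag{A.24}
$$
After passing to a further subsequence, one of two cases holds.

*Case 1: the step size is constant and tends to $0$.* For the slingshot, $\log G_x$ is $1$-Lipschitz in $\Phi(x+\sigma\xi)$ at fixed $|\xi|$. On the event $\{|X|\le2\sqrt d,\ |\xi|^2\le2d\}$, which has probability tending to one, the energy varies by $o(d)$ over the sphere of radius $\sigma|\xi|$ about $X$. Given $X$ and $|\xi|$, the direction of $\xi$ thus has density at most $e^{o(d)}$ with respect to the uniform law. Concentration on the sphere gives $\xi\cdot X=o(d)$ in probability, and hence $\xi\cdot Y=o(d)$ in probability.

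By (A.4) and (A.24), the variables $|\xi|^2|Y|^2/d^2$ are uniformly integrable. So
$$
\mathbb E\big|(\xi\cdot Y)\,(\xi\cdot\nabla\Phi(Y))\big|=o(d^2).
$$

Take the inner product of (A.11) with $x$ and integrate against $\hat\nu$. On the left, stationarity gives $\mathbb E[\xi\cdot X]=-\frac\sigma2\mathbb E|\xi|^2$. On the right, $X$ may be replaced by $Y$, because the matrix annihilates $\xi$. Since $Y\cdot\nabla\Phi(Y)=d+o(d)$ in $L^1$, we obtain
$$
\tfrac12\mathbb E|\xi|^2=\mathbb E[(1-\alpha)|\xi|^2]+o(d).
$$
By (A.10), the right side equals $\mathbb E|\xi|^2-d+o(d)$. So $\mathbb E|\xi|^2=2d+o(d)$, which contradicts (A.24).

*Case 2: $\sigma(x)\ge\sigma_0>0$.* Lemma A.3 holds at each $x$ with its own step size. Identity (A.9) rearranges to
$$
\mathbb E[\alpha(\Theta-d)]=\mathbb E\big[(1-\alpha)(d-Y\cdot\nabla\Phi(Y))\big]=o(d).
$$
By (A.4) and (A.12), $\Theta=\frac12|\xi|^2+o(d)$ in $L^1$. With (A.24), this gives $(1-t/2)\,\mathbb E\alpha\le o(1)$. So $\mathbb E\alpha\to0$.

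Let $k_x$ be the Lebesgue density of $\hat P(x,\cdot)$. Differentiating as in Lemma A.3,
$$
\nabla\log\frac{k_x}\pi(y)=\hat{\mathbb E}_x[\alpha\mid Y=y]\,\Big(\nabla\Phi(y)-\frac{y-x}{\sigma^2}\Big).
$$
By (A.2), (A.4) and (A.24),
$$
\mathbb E\,W_2^2\big(\hat P(X,\cdot),\mu\big)\le\mathbb E\big[\alpha\,|\nabla\Phi(Y)-\xi/\sigma|^2\big]=o(d).
$$

Let $\bar x$ be the mean of $\mu$ and $\tau d$ its total variance. Since $d=\mu((x-\bar x)\cdot\nabla\Phi)$, Cauchy–Schwarz gives $\tau\ge1/\kappa$. Let $\mathsf v(x)$ be the total variance of $\hat P(x,\cdot)$. The last display and (A.4), applied to $|x-\bar x|^2$, show that both $\mathsf v(X)$ and $|m(X)|^2$ equal $\tau d+o(d)$ in probability.

Isotropic Gaussians maximize entropy at given total variance. Minimizing the resulting bound over $\sigma$ gives
$$
\log\frac p{A(x)}\ge\mathrm{KL}\big(\hat P(x,\cdot)\,\big\|\,N(x,\sigma^2\mathrm{Id})\big)\ge\frac d2\log\Big(1+\frac{|m(x)|^2}{\mathsf v(x)}\Big).
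$$
Integrate against $\hat\nu$, using $\hat\nu(\log(1/A))\le\log(1/\nu(A))=O(1)$. This yields $\lambda\ge\frac12\log2>\psi(2)$, a contradiction. ∎

### A.7 Proof of Theorem 5.2

The function maximized in (1.1) is continuous, is positive for $s>0$, and vanishes at $0$ and at infinity. So $s_p$ exists. With $A^*=\mathbb P(M_p>s_p/4)$, differentiation gives
$$
\mathbb E[M_p;M_p>s_p/4]=\tfrac12s_pA^*,\qquad S_p=s_p^2A^*.\tag{A.25}
$$

Suppose $\nu\approx\mu$ and $\sigma^2\mathcal I\to s^2$, and let $X\sim\nu$. Put $\hat g=g/|g|$, with any unit vector when $g=0$. The variables $Z_j=-\xi_j\cdot\hat g$ are independent standard normals and are independent of $X$. By (A.4)–(A.6), for each $j\ge1$,
$$
\delta_j=\tfrac12s^2-sZ_j+o(1),\qquad\frac{\mathcal I}d|y_j-X|^2=s^2+o(1)\qquad\text{in }L^1 .\tag{A.26}
$$
Let $J^*$ be the index of the largest $Z_j$ if that value exceeds $s/4$, and $J^*=0$ otherwise.

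(i) Pass to a subsequence along which $\mathcal S$ tends to its upper limit and $\sigma^2\mathcal I\to s^2$. Stationarity gives $\mathbb E\delta_J=0$. So by (A.26),
$$
\mathcal S=\mathcal S-4\,\mathbb E\delta_J=\mathbb E\big[(4sZ_J-s^2)\mathbf 1_{J\ne0}\big]+o(1)\le\mathbb E(4sM_p-s^2)_++o(1).
$$
This proves the bound.

Suppose that the limit equals $S_p$. Then $s>0$ and the last inequality is asymptotically tight. The pointwise maximizer $J^*$ is almost surely unique, so $\mathbb P(J\ne J^*)\to0$. Hence
$$
\mathbb P(\delta_J>s^2)\to0,\qquad\mathbb P(\delta_J<-s^2)\to\mathbb P(M_p>3s/2)>0 .
$$
For a reversible chain these two probabilities are equal, so it cannot attain $S_p$.

(ii) Here $s=s_p$. By (A.15), the threshold rule has move probability bounded below in the window. Theorem 3.5 therefore gives existence and the bound on $W_2$, and (A.26) holds.

Let $\mathcal W$ be the window. The condition $\frac12s^2-sZ_j\le s^2/4$ is equivalent to $Z_j\ge s/4$. So (A.26) gives $\mathbb P(J\ne J^*,X\in\mathcal W)\to0$. By (A.25), the variable $(\frac12s^2-sZ_{J^*})\mathbf 1_{J^*\ne0}$ has mean zero given $X$. Hence
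$$
\mathbb E\big[\,|\mathbb E_X\delta_J|;\,X\in\mathcal W\big]\to0 .
$$

Let $F$ be the function of $D=\Phi-E$ with $F(0)=0$ and $F'(D)=\max(-1,\min(1,D/\sqrt d))$. It is $\nu$-integrable. Stationarity and (A.16) give
$$
0\le-c\,\nu(\mathcal W^c)+\mathbb E\big[\,|\mathbb E_X\delta_J|;\,X\in\mathcal W\big]+C/\sqrt d .
$$
So $\nu(\mathcal W^c)\to0$, and thus $\mathbb P(J\ne J^*)\to0$. It follows that $A(X)\to A^*$ in probability and that $\mathcal S\to s^2A^*=S_p$.

It remains to construct the coupling. By (A.25) and Cauchy–Schwarz,
$$
\mathbb E_x\xi_{J^*}=-\tfrac12sA^*\hat g,\qquad\big|\mathbb E_x(\xi_J-\xi_{J^*})\big|\le2\sqrt{p\,\mathbb P_x(J\ne J^*)} .
$$
Also $\sigma|g|\to s$ in $L^2(\nu)$, by (A.4). Since $A$ is bounded below,
$$
\frac{m(x)}\sigma=\frac{\mathbb E_x\xi_J}{A(x)}=-\tfrac12\sigma g+o(1)\qquad\text{in }L^2(\hat\nu).
$$
Apply Lemma A.2 with $h=\sigma^2$ and $\beta=1$. We have $\hat\nu(|e|^2)=o(\sigma^{-2})=o(d)$, and $w=O(h)$ by (A.13). So $\mathcal B=o(d)$, which gives the stated coupling. ∎
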